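# Sharp Bounds on the Radius of Convergence of an Algorithm for Finding the Chebyshev Center

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the algorithm of Arkhipov (2024), with exact inner minimization, for finding the Chebyshev center of a set $A\subset\mathbb R^n$ from its support function. Let $A$ be the convex hull of $n+1$ strongly convex sets of radius $r\le 1/10$. Suppose they touch the unit sphere from inside at the vertices of a simplex that contains zero in its interior, has width $w$, and has edges of length at least one. The algorithm is shown to converge quadratically from the distance $cw/\sqrt{w+r}$, where $c$ is an absolute constant. For every $n\ge3$ and small $w$, this order cannot be improved. For $r=0$ and $w\to0$, the sharp bound is $(1+o(1))\sqrt{2w}$. The examples disprove two published guarantees stated in terms of edge lengths. For a random inscribed simplex containing zero, the radius of convergence has order $(n\ln n)^{-1/4}$, and its limit law is found. Nevertheless, on such simplices the random start of the algorithm succeeds with probability tending to one.

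*Keywords:* optimization, Chebyshev center, Newton's method, radius of convergence, random simplex

## 1. INTRODUCTION

Let $A\subset\mathbb R^n$, $n\ge2$, be a compact convex set with the support function $h_A(p)=\max\{(p,y)\mid y\in A\}$. Its Chebyshev radius is

$$t^0=\min\{t\mid \exists x\in\mathbb R^n:\ (x,p)+t\ge h_A(p)\ \ \forall p\in S^{n-1}\},\tag{1}$$

and the optimal point $x^0$ is its Chebyshev center. We normalize $A$ so that $x^0=0$, $t^0=1$.

Balashov [2, 3] solves (1) approximately by replacing the sphere with a grid. Arkhipov [1] keeps only $n+1$ constraints and moves them at each iteration, and reports fast convergence in dimension 100. For convex hulls of $n+1$ strongly convex sets, quadratic convergence is proved in a neighborhood of unspecified size [1, Theorem 2]. For simplices, two explicit guarantees in terms of edge lengths are stated without proof [1, Theorems 4, 5]. It is concluded there that an initial error below $1/2$ suffices for a random simplex of high dimension.

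The goal of this paper is to find how large the neighborhood is, both in the worst case and for a random simplex. It turns out that both guarantees fail for every $n\ge3$, and that the worst case is governed by the width of the simplex.

Near the solution, the algorithm is Newton's method for the equations $\varphi_i(x)=t$, where $\varphi_i(x)$ is the greatest distance from $x$ to the $i$th set. The classical convergence ball of Newton's method [4] has, in the worst case, a radius of order $w$ here, $w$ being the width. For simplices, we obtain the order $\sqrt w$. Domains larger than the classical ball at nearly singular roots were studied in a general setting in [5].

Our examples use two known objects. One is the flat tetrahedron with long edges, called a sliver in mesh generation [6]. The other is the second solution of the tangent sphere equations, familiar from satellite positioning [7, 8].

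Let us fix the notation. Throughout, $m=n+1$, and $B_r(a)$ is a closed ball. The width of a set $S$ is $\min_{\|p\|=1}(h_S(p)+h_S(-p))$. An $r$-strongly convex set is a nonempty intersection of balls of radius $r$. On such a set, $(p,\cdot)$ has a unique maximizer $a(p)$, and [9]

$$\|a(p)-a(p')\|\le r\|p-p'\|\qquad\forall p,p'\in S^{n-1}.\tag{2}$$

## 2. THE ALGORITHM AND ITS RADIUS OF CONVERGENCE

As in the theoretical part of [1], we assume that the local minimums are found exactly. Stopping rules are omitted.

**Algorithm 1** ([1], the case of covering by a ball).

1) Let $p_1,\dots,p_m\in S^{n-1}$ be the vertices of a regular simplex rotated uniformly at random. The initial state $t_0,x_0$ solves

$$(p_i,x)+t=h_A(p_i),\qquad i=1,\dots,m.\tag{3}$$

2) Given $t_k,x_k$, find the local minimums of $f(p)=(x_k,p)+t_k-h_A(p)$ on $S^{n-1}$. If there are exactly $m$ of them, and the system (3) written for them is nonsingular, take its solution as $t_{k+1},x_{k+1}$ and repeat this step. Otherwise, begin a new run from step 1.

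The minimums do not depend on $t_k$, so step 2 is a partially defined map $x\mapsto x'=N(x)$. Let $\Omega$ be the set of points $x_0$ whose iterates are all defined and tend to zero. The *radius of convergence* is

$$R(A)=\inf\{\|x\|\mid x\notin\Omega\}.$$

**Definition 1.** The class $\mathcal A_n(w,r)$ consists of the sets $A=conv(C_1\cup\dots\cup C_m)$ with the following properties. Each $C_i\subset B_1(0)$ is $r$-strongly convex and contains a unit vector $v_i$. The simplex $S=conv(v_1,\dots,v_m)$ has width $w$, its edges have length at least one, and $0\in int(S)$.

These are the perturbed simplices of [1, Theorem 2], with an edge condition like that of [1, Theorem 5]. For $r=0$, we have $A=S$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. If $0\le r\le1/10$, $A\in\mathcal A_n(w,r)$, and*

$$\|x_0\|\le \frac{c\,w}{\sqrt{w+r}},$$

*then all the iterates are defined, and $\|x_k\|\le2^{-2^k}$. This remains true if the condition $0\in int(S)$ is dropped.*

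The next theorem shows that only the constant can be improved.

**Theorem 2.** *For every $n\ge3$ there is $w_0>0$ such that for all $0<w\le w_0$ and $0\le r\le1/10$, some $A\in\mathcal A_n(w,r)$ satisfies*

$$R(A)\le\frac{5w}{\sqrt{w+r}}.$$

*If $r\ge10w$, then from some point within this distance of zero, Algorithm 1 converges to a ball that contains $A$ and has radius greater than one.*

The examples are built on the following simplex $S_\eta$. Let $u_3,\dots,u_m$ be the unit vertices of a regular simplex centered at zero in the span of $e_2,\dots,e_{n-1}$. For small $\eta>0$ and $\kappa=\sqrt{1-\eta^2}$, put

$$v_{1,2}=\pm\kappa e_1+\eta e_n,\qquad v_j=\kappa u_j-\eta e_n\quad(j\ge3).\tag{4}$$

It is checked in the proof of Theorem 2 that $S_\eta\in\mathcal A_n(2\eta,0)$ when $\eta$ is small enough, depending on $n$.

## 3. SPECIAL CASE OF AN INSCRIBED SIMPLEX

In this section, $A$ is a simplex with unit vertices $v_i$, and $0\in int(A)$. Following [1], put

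$$F=\{x\mid (v_i-v_j,x)\le\tfrac12\|v_i-v_j\|^2\ \ \forall i,j\}.$$

Write the barycentric coordinates as $\lambda_i(x)=\lambda_i+(g_i,x)$. For $z\in\mathbb R^m$, let $\bar z=\sum\lambda_iz_i$ and $Lz=\sum z_ig_i$. Then $\bar z+(Lz,\cdot)$ is the affine function equal to $z_i$ at $v_i$. In particular, $L$ vanishes on constant vectors, and the width $w$ of $A$ satisfies

$$1/w=\max\{\|Lz\|\mid z\in[0,1]^m\}.\tag{5}$$

**Lemma 1.** *Let $\ell_i=\|v_i-x\|$ and $D(x)=\sum\lambda_i(x)\ell_i$. The point $x'=N(x)$ is defined if and only if $x\in int(F)$ and $D(x)\ne0$. In this case,*

$$t'=\frac{1-\|x\|^2}{D(x)},\qquad x'=-x-t'L\ell,\tag{6}$$

$$(v_i-v_j,x')=\left(\frac{2t'}{\ell_i+\ell_j}-1\right)(v_i-v_j,x).\tag{7}$$

Thus $N(x)=-x$ on the unit sphere, wherever $N$ is defined. An orbit that meets this sphere cannot converge. The next lemma shows that, for small starting points with a small cubic term, this obstruction determines the radius. Put $y_i=(v_i,x)$ and

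$$q(x)=\frac12\sum_i y_i^2g_i,\qquad \beta(x)=\max\{\|Lz\|\mid |z_i|\le|y_i|^3\ \forall i\}.$$

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$, depending only on $\varepsilon$, with the following properties. Let the edges of $A$ have length at least one, and let $\|x\|\le\delta$, $\beta(x)\le\delta$.*

*(a) If $\|q(x)\|\le2$, then $N(x)$ is defined, and $\|N(x)-q(x)\|<\varepsilon$.*

*(b) If $\|q(x)\|\le1-\varepsilon$, then $x\in\Omega$.*

*(c) If $\|q(x)\|\ge1+\varepsilon$, then $R(A)\le\|x\|$.*

*(d) If $\|q(x)\|\le\delta$, then the iterates of $x_0=x$ satisfy $\|x_k\|\le2^{-2^k}$.*

**Theorem 3.** *As $w\to0$, uniformly in $n$ and $A\in\mathcal A_n(w,0)$,*

$$R(A)\ge(1-o(1))\sqrt{2w}.$$

*For every fixed $n\ge3$, $R(S_{w/2})=(1+o(1))\sqrt{2w}$.*

For a state with $x\in int(F)$ and $t\le1$, Theorems 4 and 5 of [1] assert that $\|x'\|\le\|x\|$ under either of two conditions. The first is $\|x\|\le7/(16\sqrt{4-(\operatorname{diam}A)^2})$, and the second is that all edges are longer than one.

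Take $A=S_\eta$ and $x=\sqrt\eta\,e_1$. The bound in the first condition equals $7/(32\eta)$, so both conditions hold for small $\eta$. However, as $\eta\to0$, we have $x\to0$, while $x'\to e_n/4$ by Lemma 2(a) and the proof of Theorem 3. So both assertions are false for every $n\ge3$.

For the regular simplex, the whole domain of convergence can be found.

**Theorem 4.** *If $A$ is regular, then $\Omega=int(F)\cap int(B_1(0))$.*

For this simplex, $Vol(F)\ge n!\,Vol(A)\ge1$ by [1, Theorem 3]. Hence $\Omega$ occupies at most the fraction $Vol(B_1(0))\le(2\pi e/n)^{n/2}$ of $F$, and the volume bound of [1] cannot be carried over from $F$ to $\Omega$.

## 4. RANDOM SIMPLICES AND THE RANDOM START

Let $A_n$ be the convex hull of $n+1$ independent uniform points of $S^{n-1}$, conditioned on containing zero. Let $H$ be its smallest altitude.

**Theorem 5.** *As $n\to\infty$, $R(A_n)/\sqrt{2H}\to1$ in probability, and for every $a>0$,*

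$$\mathsf P\left\{R(A_n)>\frac{a}{(n\ln n)^{1/4}}\right\}\to e^{-a^4/4}.$$

So no constant can replace the number $1/2$ mentioned in the Introduction. However, $R$ measures the worst direction, and the starting point of the algorithm avoids the bad directions.

**Theorem 6.** *With probability tending to one as $n\to\infty$, the first run of Algorithm 1 on $A_n$ is never restarted and satisfies $\|x_k\|\le2^{-2^k}$ for all $k$.*

This agrees with the fast convergence observed on random simplices in [1]. On flat tetrahedra, the random start does not help.

**Theorem 7.** *Let $n=3$ and $A=S_\eta$. For every $\varepsilon>0$ there are $c,\eta_0>0$ such that for $\eta<\eta_0$, the following holds with probability at least $1-\varepsilon$. The first run that makes an iteration is not restarted during the iterations $1\le k\le c/\eta$, and $|t_k|\le\eta/c$ at all of them, although the Chebyshev radius is one.*

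## 5. CONCLUSION

For $n\ge3$, $r\le1/10$ and small $w$, the worst radius of convergence on $\mathcal A_n(w,r)$ has order $w/\sqrt{w+r}$ (Theorems 1, 2). Thus a perturbed simplex is guaranteed a radius of order $\sqrt w$ only while $r=O(w)$. For simplices, we found the sharp constant as $w\to0$, the domain of convergence in the regular case, and the limit law in the random case (Theorems 3–5). With high probability, the random start is successful on random simplices of large dimension, but needs at least of order $1/w$ iterations on the tetrahedra (4) (Theorems 6, 7). Covering sets other than a ball were not considered.

## APPENDIX

Up to the proof of Theorem 4, $C$, $C_1$ and the constants in $O(\cdot)$ are absolute.

**Proof of Theorem 1.** The condition $0\in int(S)$ is not used below. Let $\|x\|\le1/100$.

1) *The minimums.* Let $a_i(p)$ be the maximizer of $(p,\cdot)$ on $C_i$. Then $a_i(v_i)=v_i$ and $\|a_i(p)-x\|\ge1-2r-\|x\|\ge3/4$. Normalization is $4/3$-Lipschitz on vectors of norm at least $3/4$. By (2), the map $p\mapsto(a_i(p)-x)/\|a_i(p)-x\|$ is therefore a contraction of the sphere. Its fixed point $p_i$ satisfies $\|p_i-v_i\|\le\frac43(r\|p_i-v_i\|+\|x\|)$, so $\|p_i-v_i\|\le2\|x\|$.

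Let $p$ be a local maximum of $h_A-(x,\cdot)$, and let $h_A(p)=h_{C_i}(p)$. The linear minorant $(a_i(p)-x,\cdot)$ also has a local maximum at $p$, so $p=p_i$. By the same argument, $p_i$ is the global maximum of $h_{C_i}-(x,\cdot)$. For $j\ne i$,

$$h_{C_j}(p_i)\le(v_j,v_i)+2\|x\|+2r\le0.72<0.98\le h_{C_i}(p_i).$$

Hence $f$ has exactly the $m$ local minimums $p_1,\dots,p_m$.

Put $\ell_i=\|v_i-x\|$ and $\varphi_i=h_A(p_i)-(x,p_i)$. Using (2) and $(v_i,a_i(p_i)-v_i)\le0$, we get

$$\ell_ip_i=v_i-x+O(r\|x\|),\qquad 0\le\varphi_i-\ell_i\le(p_i-v_i,a_i(p_i)-v_i)\le4r\|x\|^2.\tag{A.1}$$

2) *A norm.* Put $\alpha=w/(w+r)$, $b=w/\sqrt{w+r}$, and

$$\nu(u)=\max_i|(v_i-v_1,u)|,\qquad \mu(u)=\max\{\|u\|/\alpha,\ \nu(u)/b\}.$$

We have $w\|u\|/2\le\nu(u)\le2\|u\|$, $b^2=\alpha w$, $r\alpha^2\le b^2$ and $w\le2$. Consequently,

$$\|u\|\le\mu(u)\le\frac{2\|u\|}b,\qquad \mu(u)\le\frac{2\nu(u)}{b^2},\qquad r\|x\|\|u\|\le b^2\mu(x)\mu(u).\tag{A.2}$$

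3) *One step.* Let $\mu(x)\le1/100$ and $\theta\in\{0,1\}$. Suppose that $(p_i,u)+s=\theta\varphi_i$ for all $i$. For $\theta=1$, this is (3) with $u=x'-x$, $s=t'$. For $\theta=0$, it is the homogeneous system.

Multiply each equation by its $\ell_i$ and subtract the first one. We have $\ell_i^2-\ell_1^2=-2(v_i-v_1,x)$ and $\ell_i-\ell_1=-(v_i-v_1,x)/\ell_1+O(\nu(x)^2)$. With (A.1), this gives

$$\nu\big(u-(s/\ell_1-2\theta)x\big)\le C\big(|s|\nu(x)^2+r\|x\|(\|u\|+\theta\|x\|)\big).$$

The first equation itself gives $|s/\ell_1-\theta|\le C(\|u\|+\theta\|x\|)$. By (A.2), these two bounds imply

$$\mu(u+\theta x)\le C\mu(x)\big(\mu(u)+\theta\mu(x)\big).$$

Let $\mu(x)\le1/C_1$, where $C_1$ is large. For $\theta=0$, we get $u=0$, $s=0$, so the system is nonsingular. For $\theta=1$, we get $\mu(x')\le C_1\mu(x)^2$. If $\|x_0\|\le b/(4C_1)$, then $C_1\mu(x_0)\le1/2$. By induction, $\|x_k\|\le C_1\mu(x_k)\le2^{-2^k}$.

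**Proof of Theorem 2.** Put $\eta=w/2$.

1) *The width.* Consider the simplex with vertices $\pm\kappa_1e_1+\eta_1e_n$ and $\kappa_2u_j+\eta_2e_n$, where $\kappa_1,\kappa_2\in[3/4,1]$. Its edges are longer than one. We claim that its width is $\Delta=|\eta_1-\eta_2|$ if $\Delta>0$ is small enough, depending on $n$.

The maximum in (5) is attained at some $z\in\{0,1\}^m$. The component of $Lz$ orthogonal to $e_n$ is bounded in terms of $n$. Up to sign, the component along $e_n$ is the difference of the means of $z$ over the two groups of vertices, divided by $\Delta$. If $z$ is constant on each group, the orthogonal component vanishes. Otherwise, the difference of the means has modulus at most $1-1/(n-1)$. This proves the claim.

In $S_\eta$, zero has the positive barycentric coordinates $1/4$ and $1/(2n-2)$. So $S_\eta\in\mathcal A_n(w,0)$.

2) Let $r<10w$. A point is $r$-strongly convex, so $S_\eta\in\mathcal A_n(w,r)$. By Theorem 3, whose proof uses only item 1 of the present proof, $R(S_\eta)\le1.5\sqrt w\le5w/\sqrt{w+r}$.

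3) *The second ball.* Let $r\ge10w$. Take $C_i=B_r((1-r)v_i)$ for $i=1,2$, and $C_j=\{v_j\}$ for $j\ge3$. Put

$$k=\frac{(2-r)\eta}{r}\le\frac1{10},\qquad z^*=\frac{2(k-\eta)}{1-k^2},\qquad x^*=z^*e_n,\qquad t^*=1+kz^*.$$

Then $0<z^*\le5\eta/r$ and $1<t^*<1.03$. Substitution gives

$$\|v_j-x^*\|=t^*\quad(j\ge3),\qquad\|(1-r)v_{1,2}-x^*\|=t^*-r.$$

So $(A-x^*)/t^*$ lies in the unit ball. Its pieces touch the sphere at the points $((1-r)v_{1,2}-x^*)/(t^*-r)$ and $(v_j-x^*)/t^*$. These points form a simplex of the type in item 1, with

$$\Delta=\frac{2(1-r)\eta}{t^*(t^*-r)}\in[\eta,2\eta].$$

The algorithm commutes with translations and dilations. By the last assertion of Theorem 1, it converges to $t^*,x^*$ from every point within $c_1\eta/\sqrt r$ of $x^*$, where $c_1>0$ is absolute.

4) *Reaching the second ball.* Let $x=se_1$, where $0\le s\le6\eta/\sqrt r$. Since $r\ge20\eta$, we have $s=O(\sqrt\eta)$.

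For $i=1,2$, the minimum $p_i$ is the direction of $v_i-x/(1-r)$. Hence $p_i=v_i+O(\eta s)$ and $h_A(p_i)=1+O(\eta^2s^2)$. For $j\ge3$, we have $p_j=(v_j-x)/\sigma$ and $h_A(p_j)=1/\sigma$, where $\sigma=\sqrt{1+s^2}$.

The differences of the equations (3) with $j\ge3$ force $x'=\xi e_1+ze_n$. The remaining equations are

$$\pm\kappa\xi+\eta z+t'=1+O(E),\qquad-s\xi-\eta z+\sigma t'=1,$$

where $E=\eta^2s^2+\eta s(|\xi|+|z|)$. They give $\xi=O(E)$ and $(1+\sigma)\eta z=\sigma-1+O(E)$. The same computation without the free terms shows that the system is nonsingular. Therefore,

$$z=\frac{s^2}{4\eta}\big(1+O(s+\eta^2)\big),\qquad \xi=O(s^3+\eta^2s^2).$$

At $s=0$ we have $z=0$, and at $s=6\eta/\sqrt r$ we have $z>z^*$. So $z=z^*$ for some $s\le3w/\sqrt r\le5w/\sqrt{w+r}$. For this $s$, $\|x'-x^*\|=|\xi|=O(\eta^2/\sqrt r)$. For small $\eta$, item 3 applies to $x'$.

**Proof of Lemma 1.** If $x$ is a vertex, then $x\notin int(F)$, and $f$ has infinitely many minimums. Let $x$ not be a vertex. At a local maximum $p$ of $\max_i(v_i-x,p)$, every active linear function has a local maximum. So $p=(v_i-x)/\ell_i$ for every active $i$, and only one index can be active. Thus there are $m$ minimums exactly when $(v_i-x,v_i-v_j)>0$ for all $i\ne j$, that is, when $x\in int(F)$.

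The system (3) then reads

$$1+(x,x')-(v_i,x+x')=t'\ell_i.\tag{A.3}$$

The left side is an affine function of $v_i$ with gradient $-(x+x')$ and value $1-\|x\|^2$ at $x$. Hence (A.3) is equivalent to $t'L\ell=-(x+x')$ and $t'D(x)=1-\|x\|^2$. This proves the criterion and (6). Formula (7) follows from $\ell_i^2-\ell_j^2=-2(v_i-v_j,x)$.

**Proof of Lemma 2.** In (c), we may shrink $x$ so that $\|q(x)\|=1+\varepsilon$. So assume throughout that $\|q(x)\|\le2$, and let $\delta<1/4$.

1) Multiply vectors of $\mathbb R^m$ coordinatewise, and identify numbers with constant vectors. The vectors $z=a_0+a_1y+a_2y^2+by^3$, where $a_j\in\mathbb R$ and $b\in\mathbb R^m$, form an algebra. Let $|z|_*$ be the infimum of

$$|a_0|+\delta|a_1|+\delta^2|a_2|+\delta^3\|b\|_\infty$$

over such representations. We have $\|y\|_\infty\le\delta$, $Ly=x$, $Ly^2=2q(x)$ and $\|L(by^3)\|\le\delta\|b\|_\infty$. Therefore,

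$$\|z\|_\infty\le|z|_*,\qquad|z\tilde z|_*\le|z|_*|\tilde z|_*,\qquad\|Lz\|\le4\delta^{-2}|z|_*.$$

2) Let $\|u\|\le1$. Suppose that $z=((v_i,u))_i$ lies in the algebra and $\omega=|z|_*/\delta\le1$. Then $|z_i-z_j|<1/2$, so $u\in int(F)$. Put $\sigma^2=1+\|u\|^2$. The distances from $u$ to the vertices satisfy

$$\sigma\ell=\sigma^2-z-\psi,\qquad\psi=\sum_{k\ge2}c_k\sigma^{2-2k}z^k.$$

Here $c_k>0$, $c_2=1/2$, and $\sum_{k\ge2} c_ka^k=1-a-\sqrt{1-2a}\le a^2$ for $0\le a\le1/4$. So $|\psi|_*\le\delta^2\omega^2$ and $\|L\psi\|\le4\omega^2$.

Since $\bar z=0$ and $Lz=u$, formula (6) with $\tau=t'/\sigma$ becomes

$$\tau=\frac{1-\|u\|^2}{1-\bar\psi-(u,L\psi)},\qquad u'=(\tau-1)u+\tau L\psi,\qquad z'=(\tau-1)z+\tau(\psi-\bar\psi).\tag{A.4}$$

The denominator equals $\sigma D(u)$.

3) At the first step, $u=x$ and $z=y$. Then $\psi_i=y_i^2/(2\sigma^2)+O(|y_i|^3)$, so $L\psi=q(x)+O(\delta)$. Both the denominator in (A.4) and $\tau$ equal $1+O(\delta)$. Hence

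$$x'=q(x)+O(\delta),\qquad\omega'\le C_1\delta.$$

This proves (a). In case (c), $N$ is thus defined and continuous on $[0,x]$, with $N(0)=0$ and $\|N(x)\|>1$. Some point of this segment is mapped to the unit sphere, and it does not belong to $\Omega$.

4) If $\omega\le C_1\delta$, then the denominator is $1+O(\omega^2)$, and $\tau=1-\|u\|^2+O(\omega^2)$. By (A.4),

$$\|u'\|\le\|u\|^3+C\omega^2,\qquad\omega'\le(\|u\|^2+C\omega)\omega.$$

For small $\delta$, the conditions $\|u\|\le1-\varepsilon/2$ and $\omega\le C_1\delta$ are preserved, and $\omega$ decreases geometrically. Then $z\to0$ and $u=Lz\to0$, which proves (b).

In case (d), $M_k=\max\{\|x_k\|,\omega_k\}$ satisfies $M_1\le C\delta$ and $M_{k+1}\le CM_k^2$ for $k\ge1$. For small $\delta$, this gives $M_k\le2^{-2^k}$.

**Proof of Theorem 3.** Since $0\le y_i^2\le\|x\|^2$, formula (5) gives

$$\|q(x)\|\le\frac{\|x\|^2}{2w},\qquad\beta(x)\le\frac{2\|x\|^3}{w}.$$

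For $\|x\|\le3\sqrt w$, both $\|x\|$ and $\beta(x)$ are $O(\sqrt w)$. Lemma 2(b) gives the lower bound. For $S_{w/2}$ and $x=se_1$, we have $y^2=\kappa^2s^2(1,1,0,\dots,0)$, so $q(x)=\kappa^2s^2e_n/(2w)$. Lemma 2(c) gives the upper bound.

**Proof of Theorem 4.** Zero belongs to $\Omega$, and points of norm one do not. Let $s=\|x\|\notin\{0,1\}$, and assume $x\in F$ if $s>1$.

1) Here $\lambda_i(x)=(1+ny_i)/m$. Let $Y$ be a uniformly chosen coordinate of $y$. Then $\mathsf EY=0$, $\mathsf EY^2=s^2/n$, and $D(x)=\mathsf E\Psi(Y)$, where

$$\Psi(a)=(1+na)\sqrt{1+s^2-2a},\qquad\Psi'''(a)=-\frac{3\,(1+n(1+s^2-a))}{(1+s^2-2a)^{5/2}}<0.$$

Averaging the inequalities $y_i-y_j\le m/n$ over $j\ne i$ shows that $y_i\le1$ on $F$. Hence $Y\le b=\min\{s,1\}$.

Take the quadratic that interpolates $\Psi$ at $b$ and doubly at $-s^2/(nb)$. Since $\Psi'''<0$, it lies below $\Psi$ on $(-\infty,b]$. The mean-zero variable $Y^*$ supported on these two points has the same second moment as $Y$. Therefore, $D(x)\ge\mathsf E\Psi(Y^*)$.

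2) For $s<1$, this gives

$$D(x)\ge\frac{1-s}{m}\left(1+ns+n\sqrt{1+s^2+2s/n}\right)\ge1-s^2.$$

So $0<t'\le1<\|v_i-v_j\|\le\ell_i+\ell_j$ for $i\ne j$, and the factors in (7) lie in $(-1,1)$. Thus $int(F)$ is preserved. Since $\sum_{i<j}(v_i-v_j,x)^2$ is proportional to $\|x\|^2$, we also have $\|x'\|<\|x\|$. The map (6) is continuous on the open unit ball, so the iterates tend to zero by compactness.

3) For $s>1$, we get

$$(n+s^2)D(x)\ge ms^2\sqrt{s^2-1}-n(s^2-1)\sqrt{1+s^2+2s^2/n}.$$

The right side is positive, because

$$n^2(s^2-1)(1+s^2+2s^2/n)=(m^2-1)s^4-2ns^2-n^2<m^2s^4.$$

So $t'<0$, the factors in (7) are less than $-1$, and $\|x'\|>\|x\|$. Hence $x\notin\Omega$.

**Proof of Theorem 5.** We write $O_P$, $o_P$ for bounds in probability, and $\|\cdot\|_F$ for the Frobenius norm. Two standard facts are used [10, 11]:

- A standard Gaussian $k\times n$ matrix has norm greater than $\sqrt k+\sqrt n+a$ with probability at most $2e^{-a^2/2}$.
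- A 1-Lipschitz function on $S^n$ exceeds its median by $a$ with probability at most $e^{-(n-1)a^2/2}$ (Lévy's inequality).

1) *A Gaussian model.* We use the sign argument of Wendel [12]. Let $G$ be a standard Gaussian $m\times n$ matrix with rows $\gamma_i$. Let $\theta$ be a unit vector with $G^T\theta=0$, taken with a random sign. Put

$$s_i=\operatorname{sign}\theta_i,\qquad \zeta_i=s_i\|\gamma_i\|,\qquad v_i=\gamma_i/\zeta_i.$$

Exactly two choices of signs, $s$ and $-s$, place zero in the hull of the points $\pm\gamma_i/\|\gamma_i\|$. So $conv(v_1,\dots,v_m)$ has the law of $A_n$.

We have $|\zeta_i|=(1+o_P(1))\sqrt n$ uniformly in $i$. Since $\theta$ is uniform on $S^n$ and $\lambda_i$ is proportional to $\theta_i\zeta_i$, we get $\max\lambda_i=O_P(\sqrt{\ln n}/n)$.

Let $V$ be the matrix with rows $v_i$. With probability tending to one,

$$\|V\|\le3,\qquad\max_{i\ne j}|(v_i,v_j)|\le\rho:=3\sqrt{\frac{\ln n}n},\qquad\max_j\sum_{i\ne j}(v_i,v_j)^4\le\frac4n.\tag{A.5}$$

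The first two bounds follow from the facts above. The terms in the third do not depend on the signs. Given $\gamma_j$, they are independent, with mean at most $3/n^2$ and fourth moment $O(n^{-8})$. So each $j$ fails with probability $O(n^{-2})$. For large $n$, (A.5) makes all edges longer than one.

2) *The pseudoinverse $G^+$.* Let $\sigma$ be the least singular value of $G$. The eigenvalues of $G^TG$ have density proportional to $\prod_{i<j}|\mu_i-\mu_j|\,e^{-\sum\mu_i/2}$ on $\mathbb R^n_+$ [13]. Shifting all the variables gives the known formula

$$\mathsf P\{n\sigma^2/2>a\}=e^{-a}.\tag{A.6}$$

Let $G_1$ be $G$ without one column. Then $\mathsf E\operatorname{tr}(G_1^TG_1)^{-1}=n-1$ [13]. By interlacing,

$$\|G^+\|_F^2\le\sigma^{-2}+\operatorname{tr}(G_1^TG_1)^{-1}=O_P(n).$$

Given $G^TG$, the number $\|G^+e_i\|$ is distributed as a $\sigma^{-1}$-Lipschitz function on $S^n$ with median at most $\sqrt{2/m}\,\|G^+\|_F=O_P(1)$. On the other hand, $\|G^+e_i\|\ge|\vartheta_i|/\sigma$, where the left singular vector $\vartheta$ for $\sigma$ is uniform on $S^n$. Lévy's inequality with a union bound, and the relation $\max|\vartheta_i|=(1+o_P(1))\sqrt{2\ln n/n}$, give

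$$\max_i\|G^+e_i\|=(1+o_P(1))\,\sigma^{-1}\sqrt{2\ln n/n}.$$

3) *The altitudes.* Since $(v_j,g_i)=\delta_{ij}-\lambda_i$, we have

$$g_i=\zeta_iG^+e_i-\lambda_iG^+\zeta.$$

Given $\theta$ and $G^TG$, the law of $G$ is invariant under orthogonal maps of $\mathbb R^m$ that fix $\theta$. So the conditional mean of $\|G^+s\|^2$ is at most $(m/n)\|G^+\|_F^2$. Also, $\|\zeta-\sqrt n\,s\|=O_P(\sqrt n)$. Thus $\|G^+\zeta\|=O_P(n)$, and the second term of $g_i$ is $O_P(\sqrt{\ln n})$ uniformly in $i$. By item 2,

$$\|L\|_F=O_P(n),\qquad\frac1H=\max_i\|g_i\|=(1+o_P(1))\frac{\sqrt{2\ln n}}{\sigma}.\tag{A.7}$$

By (A.6), $H^2n\ln n$ converges in law to a standard exponential variable.

4) *The quadratic term.* We claim that $2H\max_{\|x\|=1}\|q(x)\|\to1$ in probability.

Fix $\varepsilon>0$. The set $J=\{i\mid\|g_i\|>\varepsilon/H\}$ has at most $H^2\|L\|_F^2/\varepsilon^2=O_P(n/\ln n)$ elements. There are $e^{o(n)}$ sets of $\lceil n/\sqrt{\ln n}\rceil$ rows. By the Gaussian norm bound and a union bound, all the corresponding submatrices of $V$ have norm at most $1+o_P(1)$. Hence, uniformly over unit vectors $x$,

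$$2H\|q(x)\|\le\sum_{i\in J}y_i^2+\varepsilon\sum_iy_i^2\le1+9\varepsilon+o_P(1).$$

Conversely, take $j$ with $\|g_j\|=1/H$. By (A.5) and (A.7), $\|2q(v_j)-g_j\|\le2\|L\|/\sqrt n=o_P(1/H)$. This proves the claim.

Finally, $\beta(x)\le H^{-1}\sum|y_i|^3\le9\|x\|^3/H$, which tends to zero for $\|x\|\le3\sqrt H$. Lemma 2(b), (c) give $R^2/(2H)\to1$ in probability. So $R^4n\ln n/4$ is asymptotically standard exponential, as claimed.

**Proof of Theorem 6.** By (A.7), it suffices to consider a deterministic sequence of simplices with (A.5), $\|L\|_F=O(n)$ and $1/H=O(\sqrt{n\ln n})$.

Let $p$ be uniform on the sphere, and put $\phi=h_A-\mathsf Eh_A(p)$. Denote the $L^k$ norm on the sphere by $\|\cdot\|_k$. The starting directions satisfy $\sum p_j=0$ and $\sum p_jp_j^T=(m/n)I$. So the starting point is

$$X=\frac nm\sum_jh_A(p_j)p_j=\frac nm\sum_j\phi(p_j)p_j.\tag{A.8}$$

By Lemma 2(d), it suffices to show that $X$, $\beta(X)$ and $q(X)$ tend to zero in probability.

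1) *The mean.* Let $M=h_A(\gamma)$, where $\gamma$ is a standard Gaussian vector. By (A.5) and Slepian's inequality [10], $M$ stochastically dominates

$$\sqrt\rho Z_0+\sqrt{1-\rho}\max_{1\le i\le m}Z_i,$$

where the $Z_i$ are independent standard normal variables. Together with the union bound, this gives $M-\sqrt{2\ln n}\to0$ in probability. The same then holds for $\sqrt n\,h_A(p)$, which is distributed as $M\sqrt n/\|\gamma\|$. By Lévy's inequality, the latter variable is uniformly subgaussian about its median. Hence

$$\|\phi\|_4=o(n^{-1/2}).\tag{A.9}$$

For $a=\sqrt{1.8\ln n}$, the same comparison gives $\mathsf P\{M\le a\}\le e^{-1/(2\rho)}+\exp(-n^{0.1-o(1)})$. So the probability $\pi_i$ that $M=(v_i,\gamma)$ is at most $e^{-a^2/2}+\mathsf P\{M\le a\}=O(n^{-0.9})$. By the divergence theorem,

$$s:=\mathsf EX=n\,\mathsf E[h_A(p)p]=\mathsf E\nabla h_A(p)=\sum\pi_iv_i,\qquad\|s\|^2\le9\sum\pi_i^2=O(n^{-0.9}).\tag{A.10}$$

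2) *A conditional mean.* Write $\mathsf E(X\mid p_1=p)-s=\alpha(p)p+W(p)$, where $W(p)\perp p$. Since $(X,p_1)=\phi(p_1)-\frac1m\sum\phi(p_j)$, we have

$$\|\alpha\|_4\le2\|\phi\|_4+\|(s,p)\|_4=o(n^{-1/2}).$$

Given $p_1=p$, each other $p_j$ is distributed as $-p/n+\kappa\vartheta$. Here $\kappa^2=1-n^{-2}$, and $\vartheta$ is uniform on the unit sphere of $p^\perp$. Let $b$ be uniform in the unit ball of $p^\perp$. For a function $g$ homogeneous of degree zero, put $Tg(p)=\mathsf Eg(-p/n+\kappa b)$.

The projection of $\mathsf E(X\mid p_1=p)$ onto $p^\perp$ is $(n^2\kappa/m)\,\mathsf E[h_A(-p/n+\kappa\vartheta)\vartheta]$. Apply the divergence theorem in $p^\perp$ and use $n^2\kappa^2=m(n-1)$. It follows that $W(p)$ is the projection of $T(\nabla h_A-s)(p)$ onto $p^\perp$ for almost all $p$.

By the Funk–Hecke and Laplace formulas [14], $T$ multiplies spherical harmonics of degree $k$ by

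$$\mathsf E\left(\tau+\mathrm i\sqrt{1-\tau^2}\,\vartheta_1\right)^k.$$

Here $\tau$ is the cosine of the angle between $p$ and $-p/n+\kappa b$, and $\vartheta_1$ is a coordinate of an independent uniform point of $S^{n-2}$. For $k\ge1$, this number has modulus at most $\mathsf E|\tau|+1/(n-1)$. This is $O(1/n)$, because $|\tau|\le1/(n\kappa\|b\|)$. The function $\nabla h_A-s$ is bounded and has mean zero, so $\|W\|_2=O(1/n)$.

3) *The covariance.* By (A.8) and symmetry, the covariance matrix of $X$ is

$$\Sigma=n\,\mathsf E[\phi\,p\,(\alpha p+W)^T].$$

Put $a_0=\mathsf E[\phi\alpha]=o(1/n)$. For a matrix $Y$ with $\|Y\|_F=1$, we have $\operatorname{Var}(p^TYp)\le2/n^2$ and $\mathsf E\|Y^Tp\|^4\le3/n^2$. Pair $\Sigma-a_0I$ with $Y$ and apply Hölder's inequality:

$$\|\Sigma-a_0I\|_F\le\sqrt2\,\|\phi\|_4\|\alpha\|_4+3^{1/4}\sqrt n\,\|\phi\|_4\|W\|_2=o(1/n).\tag{A.11}$$

4) *Fluctuations.* On $SO(n)$ with the Frobenius metric, $\operatorname{Var}g\le(C/n)\mathsf E\|\nabla g\|^2$. Also, a 1-Lipschitz function exceeds its mean by $a$ with probability at most $e^{-cna^2}$ [15].

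Let $U$ be the random rotation. By (A.8), the map $U\mapsto U^{-1}X$ is 1-Lipschitz, $\|X\|\le\sqrt n$, and $\mathsf E\|X\|^2\le n\mathsf E\phi^2\to0$. Hence $\mathsf P\{\|X\|>1\}\le e^{-cn}$ for large $n$. The derivative of $X$ in $U$ has norm at most $1+\|X\|$. Therefore,

$$\operatorname{Var}g(X)\le\frac Cn\,\mathsf E\|\nabla g(X)\|^2+Ce^{-cn}\max_{\|x\|\le\sqrt n}\|\nabla g(x)\|^2.\tag{A.12}$$

The last term is exponentially small for the polynomials used below.

Let $y_i=(v_i,X)$ and $\tilde y_i=(v_i,X-s)$. By (A.11), $\mathsf E\tilde y_i^2=o(n^{-1})$ uniformly in $i$. Apply (A.12) to $\tilde y_i^2$, and then to $\tilde y_i^3$, using $(\mathsf E\tilde y_i^3)^2\le\mathsf E\tilde y_i^2\,\mathsf E\tilde y_i^4$. This gives $\mathsf E\tilde y_i^4=o(n^{-2})$ and $\mathsf E\tilde y_i^6=o(n^{-3})$. With (A.10),

$$\mathsf E\beta(X)^2\le\|L\|^2\sum\mathsf Ey_i^6=O(n^2)\big(o(n^{-2})+\|s\|^6\big)\to0.$$

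Next, $\mathsf Eq(X)=q(s)+\frac12Lz$, where $z$ is the diagonal of $V(\Sigma-a_0I)V^T$. So

$$\|\mathsf Eq(X)\|\le\frac{9\|s\|^2}{2H}+\frac92\|L\|\,\|\Sigma-a_0I\|_F\to0.$$

The Jacobian of $q$ is $\sum y_ig_iv_i^T$, and its squared Frobenius norm is at most $9\sum y_i^2\|g_i\|^2$. Summing (A.12) over the coordinates of $q$ gives

$$\mathsf E\|q(X)-\mathsf Eq(X)\|^2\le\frac Cn\left(o(n^{-1})\|L\|_F^2+\frac{9\|s\|^2}{H^2}\right)+o(1)\to0,$$

which completes the proof.

**Proof of Theorem 7.**

1) *The flat limit.* For $\eta=0$, the points (4) are the vertices $\pm e_1,\pm e_2$ of a square. Let

$$\mathcal U=\{x=(\xi_1,\xi_2,\xi_3)\mid\xi_3\ne0,\ |\xi_1|\ne|\xi_2|,\ |\xi_1|+|\xi_2|<1\}.$$

For $\eta=0$ and $x\in\mathcal U$, the system (A.3) is nonsingular. Indeed, let $(v_i-x,u)+s\ell_i=0$ for all $i$. Then $s(\ell_1+\ell_2-\ell_3-\ell_4)=0$. The bracket is nonzero, because

$$\ell_1^2+\ell_2^2=\ell_3^2+\ell_4^2,\qquad \ell_1^2\ell_2^2-\ell_3^2\ell_4^2=4(\xi_2^2-\xi_1^2)\ne0.$$

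So $s=0$. The vectors $v_i-x$ span $\mathbb R^3$, so $u=0$. Substitution shows that the solution of (A.3) is

$$t'=0,\qquad x'=\left(-\xi_1,\ -\xi_2,\ -\frac{1-\xi_1^2-\xi_2^2}{\xi_3}\right).$$

This map is an involution of $\mathcal U$.

2) *Slow orbits.* Let $K\subset\mathcal U$ be compact, and let $K'\subset\mathcal U$ be a compact neighborhood of $K$. The system depends smoothly on $(\eta,x)$. Every compact subset of $\mathcal U$ lies in $int(F)$ for small $\eta$. Hence $N(N(x))=x+O(\eta)$ on $K'$, and both new values of $t$ are $O(\eta)$, with constants depending on $K'$. So the even iterates of a point of $K$ stay in $K'$ for a number of steps of order $1/\eta$. The conclusion of the theorem therefore holds for runs that start in $K$.

3) *The start.* As $\eta\to0$, the point (A.8) converges uniformly to $X^0=\frac34\sum(b_j,p_j)p_j$. Here $b_j$ is a vertex of the square that maximizes $(\cdot,p_j)$. The $b_j$ are not all equal. Otherwise, $\sum p_j=0$ would force all the maximums to vanish, making every $p_j$ parallel to $e_3$.

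Fix $a\ne0$ and vertices $b_j$ with, say, $b_1\ne b_2$. We claim that the analytic function $\sum(b_j,p_j)(a,p_j)$ of the rotation is not constant. Suppose it is. Being even, it is then constant over regular tetrahedra of both orientations. Exchanging $p_1$ and $p_2$ shows that $(b_1-b_2,p)(a,p)$ takes equal values at any two unit vectors with inner product $-1/3$. Any two unit vectors are joined by a chain of such pairs, so this product is constant on the sphere. This is impossible, since it has zeroes and does not vanish identically.

It follows that $X^0$ lies in any given plane with probability zero. Moreover, $X^0=0$ when the $p_j$ have the form $(\pm1,\pm1,\pm1)/\sqrt3$. By continuity, $\pi_0=\mathsf P\{X^0\in\mathcal U\}>0$. So there are compact sets $K\subset\mathcal U$ and $K''\subset\{|\xi_1|+|\xi_2|>1\}$ such that, for small $\eta$,

$$\mathsf P\{X\in K\}\ge\pi_0/2,\qquad\mathsf P\{X\notin K\cup K''\}\le\varepsilon\pi_0/2.$$

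For small $\eta$, the set $K''$ is disjoint from $F$, so runs that start there are restarted at once. The first start outside $K''$ lies in $K$ with probability at least $1-\varepsilon$, and item 2 applies.
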